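# The target chain rule in partial information decomposition: A three-outcome proof of incompatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Information Decomposition (PID) divides the information that several sources carry about a target into redundant, unique and synergistic parts. Liardi *et al.* and Matthias *et al.* showed that no redundancy function on finite-valued variables satisfies self-redundancy, symmetry, monotonicity and the target chain rule. Here monotonicity includes its equality clause for functionally dependent sources, and the chain rule may be expanded in either order. Their proofs evaluate four redundancy terms on the XOR gate. We give a self-contained proof of the same theorem that evaluates two terms, uses no independence, and takes place on three outcomes. A binary source turns out to hold at least 2/3 of a bit of redundant information and at least 2/3 of a bit of unique information, which is impossible. The argument works on every finite probability space with at least three outcomes of positive probability. Two outcomes never give a contradiction, and neither does a single instance of the chain rule.

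## 1 Introduction

The chain rule is one of the most useful identities of classical information theory [1]. It allows the information about a composite variable to be collected one component at a time, in any order.

Partial Information Decomposition, due to Williams and Beer [2], refines mutual information through a redundancy function $I_\cap(X_1,\dots,X_n;Y)$, which measures what the sources $X_1,\dots,X_n$ all convey about a target $Y$. Their axioms leave this function underdetermined. Among the further requirements proposed by Bertschinger *et al.* [3] was a chain rule in the target.

This requirement cannot be met. The central no-go theorem in the review of Liardi *et al.* (Theorem 2 of Ref. [4]), found independently by Matthias *et al.* [5], states that the target chain rule contradicts the Williams and Beer axioms, in the form recalled in Appendix B. In this work, we prove that theorem by a simpler argument on the smallest possible system.

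### 1.1 Main contributions

The earlier proofs compute one redundancy in two ways and obtain two different values. We instead bound the redundant and unique parts of one source from below, and find that together they exceed its entropy. Our contributions, all for finite-valued variables, are the following:

- We prove the theorem under exactly the hypotheses of Ref. [4], using only elementary facts about entropy (Sec. 3.1 and Theo. 1).
- We show that the four properties can hold together on a finite probability space if and only if it has at most two outcomes of positive probability (Theo. 2).
- We show that the two instances of the chain rule in the proof cannot be reduced to one, and that neither of its two sign conditions suffices alone (Props. 1 and 2).

The proof of Theo. 1, in Appendix C.1, depends on none of the other results.

## 2 A short guide to the properties and their relationships

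### 2.1 Redundant and unique information

For two sources, PID introduces a redundancy $R=I_\cap(X_1,X_2;Y)$, unique informations $U_1,U_2$ and a synergy $S$. These four atoms satisfy

$$I(X_i;Y)=R+U_i\quad(i=1,2),\qquad I(X_1X_2;Y)=R+U_1+U_2+S. \tag{1}$$

Our proof uses only the split of the first source into $R$ and $U_1$.

### 2.2 A summary of the properties

Self-Redundancy **(SR)** identifies the redundancy of one source with its mutual information. Weak Symmetry **(S₀)** makes the order of the sources irrelevant. Weak Monotonicity **(M₀)** says that an extra source cannot raise redundancy, and has no effect if it determines a source already present. This last clause is known as Subset Equality **(SE)** [6]. The Target Chain rule **(TC)** asks redundancy to expand over a composite target as mutual information does.

### 2.3 Implications and no-go theorems

Williams and Beer observed that their axioms make redundancy non-negative [2]. Bertschinger *et al.* noted that **(TC)** then makes redundancy monotone in the target [3]. The pointwise measures of Refs. [7, 8] satisfy **(TC)** but give up **(M₀)**.

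The known obstructions to **(TC)** in Refs. [4, 5, 7] share one system: independent fair bits $X_1,X_2$ as sources, and the target $X_1Z$ with $Z=X_1\oplus X_2$. Finn and Lizier used it under additional assumptions, including the identity property [7]. Liardi *et al.* expand the target in both orders and determine all four resulting terms, obtaining $0+1=0+0$ [4]. Matthias *et al.* obtain the same four values from two conditions on uninformative and fully informative sources (Prop. 3 of Ref. [5]). Theirs is the shortest earlier proof that we know.

More recently, Gutknecht showed that a chain rule in the *sources* conflicts with non-negative atoms for three or more sources, also on a four-outcome system [9].

## 3 Results

### 3.1 Three doors

A prize is placed uniformly at random behind one of three doors, and $X_i$ records whether it is behind door $i$ (Table 1). The sources are $X_1$ and $X_2$, and the target is $X_2X_3$.

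| Probability | $X_1$ | $X_2$ | $X_3$ |
|:-:|:-:|:-:|:-:|
| 1/3 | 1 | 0 | 0 |
| 1/3 | 0 | 1 | 0 |
| 1/3 | 0 | 0 | 1 |

**Table 1: The three-door system.**

Under the four properties, the redundant and unique information of $X_1$ are non-negative and obey the chain rule. Hence neither can grow, on average, when part of the target is revealed.

If we open door 3, then with probability $2/3$ it is empty and the two sources hold the same fair bit. So the redundancy is at least $2/3$. If we instead open door 2, then with probability $2/3$ it is empty and $X_1$ alone holds a fair bit. So the unique information is at least $2/3$. But $X_1$ is binary and cannot carry $4/3$ bits (Theo. 1).

### 3.2 What cannot be removed

Table 2 compares this argument with the earlier ones.

| | Refs. [4, 5] | This work |
|:--|:-:|:-:|
| Redundancy terms evaluated | 4 | 2 |
| Conditional distributions that are not point masses | 4 | 2 |
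| Independence used | pairwise | none |
| Outcomes | 4 | 3 (minimum, Theo. 2) |
| Instances of **(TC)** | 2 | 2 (minimum, Prop. 1) |

**Table 2: Ingredients of the proofs.** Ours also uses the ordinary chain rule for mutual information once.

The inequality in **(M₀)** enters our proof only through the signs of the redundant and unique information. Either sign alone is compatible with **(SR)**, **(S₀)**, **(SE)** and **(TC)** (Prop. 2).

## 4 Discussion

### 4.1 Relation to other approaches

We retain two ideas from Refs. [4, 5, 7]. One is to use both orders of the chain rule. The other is that conditioning can turn the sources into copies, or turn one of them into a constant. That unique information inherits the chain rule is also known [5]. The new ingredients are the three-door system and the addition of two lower bounds. The unconditional terms are then discarded by their sign, so the example no longer has to make them vanish.

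Our final inequality, Eq. (6), says that the coinformation of the three indicators is non-negative. This quantity is a degree-three atom in the logarithmic decomposition of Down and Mediano, who showed that such atoms have the opposite sign [10]. They also suggested that their decomposition might help to rule out chain rules for PID. Theo. 2 bears this out, and its proof verifies the required sign directly.

### 4.2 Limitations

The earlier proofs are already short, so the saving lies in the ingredients of Table 2 more than in the number of lines. Our minimality results concern those ingredients, and not the length of every possible proof.

We do not reprove the variant in Prop. 3 of Ref. [5], whose hypotheses are weaker than those of Ref. [4]. Like the earlier proofs, ours does not address measures defined only for Gaussian or full-support distributions.

## 5 Conclusion

Together with the Williams and Beer axioms, a chain rule valid in either order assigns a source more redundant and unique information than it contains. This conflict does not depend on the XOR gate or on independent sources. It appears as soon as three outcomes are possible.

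## Appendix A: Notation and mathematical background

All variables take finitely many values, logarithms are to base 2, and $Y_1Y_2$ denotes a joint variable. A *redundancy function* assigns a real number $I_\cap(X_1,\dots,X_n;Y)$ to every joint distribution of $n\ge1$ sources and a target.

For any such quantity $F$, the conditional version $F(Y\mid W)$ is obtained by evaluating $F(Y)$ under each distribution $p(\cdot\mid W=w)$ and averaging with weights $p(w)$. Functional dependence is meant almost surely under the distribution at hand. Invariance under relabelling of outcomes is not assumed.

## Appendix B: PID properties

The following are the properties assumed in Ref. [4].

- **(SR)**: $I_\cap(X;Y)=I(X;Y)$.
- **(S₀)**: $I_\cap(X_1,\dots,X_n;Y)$ is symmetric in $X_1,\dots,X_n$.
- **(M₀)**: $I_\cap(X_1,\dots,X_n;Y)\le I_\cap(X_1,\dots,X_{n-1};Y)$, with equality if some $X_j$ with $j<n$ is a function of $X_n$. The equality clause alone is **(SE)**.
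- **(TC)**: for fixed sources, $F(Y)=I_\cap(X_1,\dots,X_n;Y)$ satisfies

$$F(Y_1Y_2)=F(Y_1)+F(Y_2\mid Y_1)=F(Y_2)+F(Y_1\mid Y_2). \tag{2}$$

Both orders are part of the definition in Ref. [4]. By an *instance* of **(TC)** we mean one of these expansions, for one joint distribution.

## Appendix C: Relations between PID properties

### C.1 Main incompatibility

**Theorem 1** ([4, 5])**.** *No redundancy function satisfies all of* **(SR)**, **(S₀)**, **(M₀)** *and* **(TC)**.

*Proof.* Suppose that $I_\cap$ does. By **(S₀)**, the equality clause of **(M₀)**, and **(SR)**,

$$I_\cap(X_1,\dots,X_n;Y)=I(X_j;Y)\quad\text{if $X_j$ is a function of each source.} \tag{3}$$

Let $X_1,X_2,X_3$ be the indicators of three equally likely outcomes, so that $X_1+X_2+X_3=1$. Put

$$R(Y)=I_\cap(X_1,X_2;Y),\qquad U(Y)=I(X_1;Y)-R(Y).$$

Both are non-negative, since for a constant $K$, **(M₀)** and Eq. (3) give

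$$I(X_1;Y)\ \ge\ I_\cap(X_1,X_2;Y)\ \ge\ I_\cap(X_1,X_2,K;Y)=I(K;Y)=0. \tag{4}$$

Both satisfy Eq. (2), because $I_\cap$ and mutual information do. Expanding them and dropping the non-negative terms $R(X_3)$ and $U(X_2)$, we get

$$H(X_1)=I(X_1;X_2X_3)=R(X_2X_3)+U(X_2X_3)\ \ge\ R(X_2\mid X_3)+U(X_3\mid X_2). \tag{5}$$

Eq. (3) evaluates the last two terms:

- Given $X_3$, the source $X_1$ is a function of $X_2$. So $R(X_2\mid X_3)=I(X_1;X_2\mid X_3)=H(X_1\mid X_3)$.
- Given $X_2$, the source $X_2$ is constant and the redundancy vanishes. So $U(X_3\mid X_2)=I(X_1;X_3\mid X_2)=H(X_1\mid X_2)$.

Therefore

$$H(X_1)\ \ge\ H(X_1\mid X_3)+H(X_1\mid X_2). \tag{6}$$

Each term on the right is $2/3$: the conditioning indicator is $0$ with probability $2/3$, in which case $X_1$ is a fair bit, and otherwise $X_1=0$. Since $X_1$ is binary, Eq. (6) gives $1\ge 4/3$, a contradiction. ∎

**Corollary 1** ([5])**.** *No two-source redundancy satisfies* **(TC)** *while making all four atoms of Eq. (1) non-negative for every distribution.*

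*Proof.* Now $R$ and $U=U_1$ are non-negative by assumption, so Eq. (5) holds. If $X_1$ is a function of $X_2$, then $U_1+S=I(X_1;Y\mid X_2)=0$, and so $R=I(X_1;Y)$. If $X_2$ is constant, then $R+U_2=0$, and so $R=0$. The two evaluations above remain valid, and Eq. (6) follows as before. ∎

### C.2 Minimality

We use two known redundancy functions [3, 11, 12]:

$$I_\cap^{\rm MMI}(X_1,\dots,X_n;Y)=\min_i I(X_i;Y),\qquad I_\cap^{\wedge}(X_1,\dots,X_n;Y)=\max_Q I(Q;Y),$$

where $Q$ ranges over the variables that are a function of each source. Both are symmetric in the sources, ignore the order of the target components, and satisfy **(SR)**, the second by data processing.

Both also satisfy **(M₀)**. An extra source $X_n$ adds a term to the minimum and a constraint to the maximum. If $X_j$ is a function of $X_n$ for some $j<n$, the new term is at least $I(X_j;Y)$ and the new constraint is already implied.

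Let $(\Omega,P)$ be a finite probability space in which every outcome has positive probability. We say that a property *holds on* $(\Omega,P)$ if it holds for all variables defined on $\Omega$, under $P$ and under $P$ conditioned on any non-empty event.

**Theorem 2.** *There is a redundancy function for which* **(SR)**, **(S₀)**, **(M₀)** *and* **(TC)** *hold on* $(\Omega,P)$ *if and only if* $|\Omega|\le2$.

*Proof.* ($\Leftarrow$) We check **(TC)** for $I_\cap^{\rm MMI}$. If some source is constant, every term of Eq. (2) vanishes. Otherwise each source determines the outcome, so the sources are functions of one another. Then $I_\cap^{\rm MMI}=I(X_1;\cdot)$, before and after conditioning, and Eq. (2) is the ordinary chain rule.

($\Rightarrow$) If $|\Omega|\ge3$, partition $\Omega$ into three events of probabilities $a,b,c>0$, with indicators $X_1,X_2,X_3$. The derivation of Eq. (6) did not use the values of the probabilities, so it applies here. Put

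$$g(x)=(a+x)\log(a+x)-a\log a-x\log x,\qquad g(0)=0.$$

Then Eq. (6) reads $g(b+c)\ge g(b)+g(c)$. However, $g'(x)=\log(1+a/x)$ is strictly decreasing, so $g(b+c)-g(b)<g(c)-g(0)$. This is a contradiction. ∎

**Proposition 1.** *Any single instance of* **(TC)** *is satisfied by some redundancy function that obeys* **(SR)**, **(S₀)** *and* **(M₀)** *and ignores the order of the target components.*

*Proof.* Fix the instance, and write $\Delta(F)=F(Y_1Y_2)-F(Y_1)-F(Y_2\mid Y_1)$. For every variable $W$,

$$I(W;Y_1Y_2)=I(W;Y_1)+\sum_{y_1}p(y_1)\,I(W;Y_2\mid Y_1=y_1).$$

First take $W$ to be the source attaining $I_\cap^{\rm MMI}$ for the target $Y_1Y_2$. Each mutual information on the right is at least the corresponding minimum, so $\Delta(I_\cap^{\rm MMI})\ge0$.

Next take $W$ to be the variable $Q$ attaining $I_\cap^\wedge$ for the same target. It remains a function of each source after conditioning. Each mutual information on the right is thus at most the corresponding maximum, so $\Delta(I_\cap^\wedge)\le0$.

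Since $\Delta$ is linear, it vanishes on some convex combination of the two functions. The other stated properties are preserved by convex combinations. ∎

**Proposition 2.** *The properties* **(SR)**, **(S₀)**, **(SE)** *and* **(TC)** *are compatible with each of the following conditions separately:*

*(a) $I_\cap\ge0$ for every distribution;*

*(b) $I_\cap(X_1,X_2;Y)\le I(X_1;Y)$ for every distribution.*

*Proof.* We use the classical construction of information as an expected drop in uncertainty [13]. For a function $\Phi$ of the joint distribution of the sources, put

$$I^\Phi_\cap(X_1,\dots,X_n;Y)=\Phi(p)-\sum_y p(y)\,\Phi\big(p(\cdot\mid y)\big).$$

This satisfies **(TC)**, since each expansion in Eq. (2) telescopes.

Suppose that $\Phi$ is symmetric, equals the entropy when there is one source, and is unchanged by deleting $X_n$ when some $X_j$ with $j<n$ is a function of $X_n$. Functional dependence survives conditioning, so $I_\cap^\Phi$ then satisfies **(S₀)**, **(SR)** and **(SE)**.

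(a) Take $\Phi=\min_i H(X_i)$, an averaged analogue of the pointwise construction in Ref. [7]. It has the three required features, and

$$\sum_y p(y)\min_i H(X_i\mid Y=y)\le\min_i H(X_i\mid Y)\le\min_i H(X_i).$$

Hence $I^\Phi_\cap\ge0$.

(b) Take the coinformation [14], $\Phi=\sum_{J\ne\emptyset}(-1)^{|J|+1}H(X_J)$, where $J\subseteq\{1,\dots,n\}$ and $X_J=(X_i)_{i\in J}$. It is symmetric and equals the entropy for one source. If $X_j$ is a function of $X_n$, the terms with $n\in J$ cancel in pairs that differ only by $j$, which gives the third feature. For two sources,

$$I^\Phi_\cap(X_1,X_2;Y)=I(X_1;X_2)-I(X_1;X_2\mid Y)=I(X_1;Y)-I(X_1;Y\mid X_2)\le I(X_1;Y).\qquad∎$$

**Remark 1.** By part (b), Theo. 1 would be false if **(M₀)** were imposed only on lists of at most two sources. A third argument, such as the constant in Eq. (4), is therefore unavoidable unless a further assumption such as non-negativity is made. The proof in Ref. [4] uses the same constant through its Props. 1–3.

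## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell System Technical Journal*, vol. 27, no. 3, pp. 379–423, 1948.

[2] P. L. Williams and R. D. Beer, "Nonnegative decomposition of multivariate information," arXiv:1004.2515, 2010.

[3] N. Bertschinger, J. Rauh, E. Olbrich, and J. Jost, "Shared information – New insights and problems in decomposing information in complex systems," in *Proceedings of the European Conference on Complex Systems 2012*, pp. 251–269, Springer, 2013.

[4] A. Liardi, K. J. A. Down, G. Blackburne, M. Neri, and P. A. M. Mediano, "The mathematical landscape of partial information decomposition: A comprehensive review of properties and measures," arXiv:2603.06678, 2026.

[5] P. H. Matthias, A. Makkeh, M. Wibral, and A. J. Gutknecht, "Novel inconsistency results for partial information decomposition," arXiv:2512.16662, 2025.

[6] R. A. A. Ince, "Measuring multivariate redundant information with pointwise common change in surprisal," *Entropy*, vol. 19, no. 7, p. 318, 2017.

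[7] C. Finn and J. T. Lizier, "Pointwise partial information decomposition using the specificity and ambiguity lattices," *Entropy*, vol. 20, no. 4, p. 297, 2018.

[8] A. Makkeh, A. J. Gutknecht, and M. Wibral, "Introducing a differentiable measure of pointwise shared information," *Physical Review E*, vol. 103, no. 3, p. 032149, 2021.

[9] A. J. Gutknecht, "Partial information decomposition when some sources are known: A source chain rule and a no-go theorem," arXiv:2610.33743, 2026.

[10] K. J. A. Down and P. A. M. Mediano, "A logarithmic decomposition and a signed measure space for entropy," *IEEE Transactions on Information Theory*, vol. 72, no. 1, pp. 17–41, 2026.

[11] A. B. Barrett, "Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems," *Physical Review E*, vol. 91, no. 5, p. 052802, 2015.

[12] V. Griffith, E. K. P. Chong, R. G. James, C. J. Ellison, and J. P. Crutchfield, "Intersection information based on common randomness," *Entropy*, vol. 16, no. 4, pp. 1985–2000, 2014.

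[13] M. H. DeGroot, "Uncertainty, information, and sequential experiments," *Annals of Mathematical Statistics*, vol. 33, no. 2, pp. 404–419, 1962.

[14] A. J. Bell, "The co-information lattice," in *Proceedings of ICA 2003*, 2003.
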